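\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The gain from depth in Mat\'ern hypermodels:\\ four layers are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional non-stationary Mat\'ern priors in which the logarithm of the length-scaling is again such a field, repeated over several layers.
Roininen, Girolami, Lasanen and Markkanen asked whether two layers suffice, and what further layers achieve.
We answer this for observations in white noise, in terms of the squared error of the conditional mean estimator averaged over noise precisions up to $n$.
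For every bounded unknown, the fixed four-layer prior is within a factor $\log^2 n$ of the best possible hyperprior for the length-scaling, even one chosen with knowledge of the unknown.
The common performance is that of an ideal free-knot linear spline.
No smaller depth has this property: for step functions with non-zero values, the errors with one, two, three and four layers are $n^{-1/4}$, $n^{-4/7}$, $n^{-13/16}$ and $n^{-1}$, up to logarithms.
A single exponentiated Cauchy walk can replace the three hidden layers.
We also prove contraction of the posterior distribution at each noise level for unknowns bounded away from zero.
\end{abstract}

\section{Introduction}

The unknown in a Bayesian estimation problem is often smooth in some parts of its domain and has edges in others.
A stationary Gaussian prior has a single correlation length, and cannot suit both.
Building on Paciorek 2003 \cite{Paciorek} and Lindgren et al.\ 2011 \cite{Lindgren}, Roininen et al.\ \cite{RGLM} proposed the prior
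\begin{equation}\label{eq:spde}
\left(1-\ell(x)^2\partial_x^2\right)v=\sigma\sqrt{\ell(x)}\,w,
\end{equation}
where $w$ is white noise and the length-scaling $\ell$ is a random function.
We call any such prior a hypermodel.
If $\log\ell$ is a stationary Mat\'ern field, we have a two-layer prior $\Pi_2$.
Repeating the construction gives priors $\Pi_L$ of any depth $L$, see Emzir et al.\ 2020 \cite{Emzir}.
After their one-dimensional experiments, the authors of \cite[Section 7.1]{RGLM} left open whether two layers are enough, and what is gained from more.

In this paper we answer both questions.
We observe a bounded function $f$ on the circle in white noise of variance $1/t$.
We denote by $\Rn(\Pi,f)$ the mean squared error of the conditional mean estimator under the prior $\Pi$, integrated over $0<t<n$.
Thus $\Rn/n$ is an average squared error.
Our main result, Theorem \ref{th:four}, is that
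\begin{equation}\label{eq:oracle}
\Rn(\Pi_4,f)\le C\log^2 n\,\Big(1+\inf_{\Pi}\Rn(\Pi,f)\Big).
\end{equation}
The infimum runs over all hypermodels.
These may be of any depth, non-Gaussian, or tuned to $n$ and to $f$ itself.
The prior $\Pi_4$ is neither rescaled nor truncated, and $C$ depends on $f$ only through a bound for $\|f\|_\infty$.
We also identify both sides of \eqref{eq:oracle}, up to logarithms, with the number of affine pieces needed to describe $f$ at the given noise level.

Four is the smallest depth for which \eqref{eq:oracle} holds.
For a non-constant step function with non-zero values, Theorems \ref{th:four} and \ref{th:edge} give the following orders of $\Rn/n$, up to a factor $\log^2n$:
\[
\begin{array}{c|cccc}
\text{depth }L&1&2&3&\ge4\\ \hline
\text{squared error}\rule{0pt}{2.6ex}&n^{-1/4}&n^{-4/7}&n^{-13/16}&n^{-1}
\end{array}
\]
For functions of bounded variation, three layers give the minimax rate up to logarithms, and two do not.

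Each layer has its own task in the proof of \eqref{eq:oracle}.
The first is close to a large negative constant.
The second then decorrelates very quickly, so it can form narrow wells anywhere at a logarithmic cost, but it cannot cheaply stay large between them.
The third is flexible in the wells and stiff elsewhere, so it can do both.
The fourth is then almost affine between the wells, and free to jump inside them.
For the lower bounds, we use test functions orthogonal to the local solutions of the homogeneous equation.
They can be found in small spaces which do not depend on $\ell$, so one test serves for all length-scalings.

The closest earlier work is by Dunlop et al.\ 2018 \cite{Dunlop}, who interpret the effective depth of related hierarchies as the mixing time of the chain of layers.
Ergodicity describes typical draws from the prior, whereas estimation rates depend on events of very small prior probability.
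Osborne and Teckentrup 2023 \cite{Osborne} prove convergence rates for unknowns in Sobolev spaces, with a truncated penultimate layer.
Edge-preservation is demonstrated numerically in \cite{RGLM,Emzir,Latz}.
For deep Gaussian processes built by composition, rates over compositional classes are given in \cite{Finocchio,CR}, and Giordano et al.\ 2022 \cite{Giordano} show that Gaussian priors are slower there.
Agapiou and Wang 2024 \cite{Agapiou} prove that Gaussian priors are suboptimal over spatially inhomogeneous Besov classes.
None of these results separates two depths larger than one, or compares a fixed depth with all hyperpriors.
The use of a free-knot oracle as a benchmark goes back to Donoho and Johnstone 1994 \cite{DJ94}.

We proceed as follows.
In Section \ref{sec:bayes} we set up the estimation problem, and in Section \ref{sec:fields} the hypermodels.
Section \ref{sec:lower} contains the lower bound for all hyperpriors, and Section \ref{sec:upper} the matching bound for four layers.
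We treat edges under shallower priors in Section \ref{sec:edges}, and the full posterior distribution in Section \ref{sec:posterior}.

\section{Bayesian estimation in white noise}\label{sec:bayes}

Let $\T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\T)$.
We observe
\[
y_n=f+n^{-1/2}\xi,
\]
where $\xi$ is Gaussian white noise and $|f|\le B$.
We write $P_f$ for the law of $y_n$, and $P_\Pi=\int P_v\,d\Pi(v)$ for a prior $\Pi$ on $L^2(\T)$.
The posterior $\Pi(\cdot|y_n)$ has $\Pi$-density proportional to $\exp(n\ip{y_n}{v}-n\|v\|^2/2)$.

We assume no moments of $\Pi$, so we define the conditional mean $v_{\mathrm{CM},n}$ through the posterior means of the real Fourier coefficients.
These exist almost surely, as one sees by conditioning on the corresponding coefficient of $y_n$.
We set
\begin{align*}
\Rn(\Pi,f)&=\int_0^n\E_f\|v_{\mathrm{CM},t}-f\|^2\,dt,\\
\Phi_n(\Pi,f)&=\inf_{\varepsilon>0}\left\{n\varepsilon^2-\log\Pi(\|v-f\|\le\varepsilon)\right\}.
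\end{align*}
The next lemma combines the mismatched estimation formula of Verd\'u and Weissman \cite{Verdu,Weissman} with a bound of Barron \cite{Barron}.
We include a proof which covers priors without moments.

\begin{lemma}\label{lem:info}
We have $\Rn(\Pi,f)=2\,\mathrm{KL}(P_f\|P_\Pi)\le2\Phi_n(\Pi,f)$.
If $P_f(\Ev)\ge1/2$, then $\Rn(\Pi,f)\ge-\log P_\Pi(\Ev)-2$.
\end{lemma}

\begin{proof}
Realise $y_t=f+\beta_t/t$ with a cylindrical Brownian motion $\beta$, and put
\[
\mathcal L_t(v)=\exp\left(\ip{v-f}{\beta_t}-t\|v-f\|^2/2\right),\qquad Z_t=\int\mathcal L_t\,d\Pi .
\]
Then $Z$ is a positive martingale and $Z_n=(dP_\Pi/dP_f)(y_n)$.
Restricting the integral to $\|v\|\le j$ gives martingales $Z^j$ with $dZ^j=\ip{\zeta^j}{d\beta}$, where $\zeta^j_t=\int_{\|v\|\le j}(v-f)\mathcal L_t\,d\Pi$.
By Doob's inequality, $Z^j\to Z$ uniformly on $[0,n]$ in probability.
Since the martingales are continuous, $\zeta^j$ converges in $L^2([0,n];L^2)$ in probability.
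Its coefficientwise limit is $Z_tb_t$ with $b_t=v_{\mathrm{CM},t}-f$.
Hence
\[
\log Z_t=\int_0^t\ip{b_s}{d\beta_s}-\frac12\int_0^t\|b_s\|^2\,ds .
\]
Stop when the last integral reaches a level $j$, use that $-\log Z$ is a submartingale, and let $j\to\infty$.
This gives $\Rn\le-2\E\log Z_n$.
If $\Rn<\infty$, the stochastic integral has mean zero, so equality holds in all cases.

Jensen's inequality on the ball $\|v-f\|\le\varepsilon$ gives
\begin{equation}\label{eq:jensen}
\log Z_n\ge\log\Pi(\|v-f\|\le\varepsilon)-n\varepsilon^2/2+X,
\end{equation}
with $X$ centred Gaussian and $\Var X\le n\varepsilon^2$.
This proves the upper bound.
The lower bound follows from $\mathrm{KL}(P\|Q)\ge-P(\Ev)\log Q(\Ev)-\log2$.
\end{proof}

Let $E_m(f)$ be the $L^2$-distance from $f$ to the functions on $[0,1]$ which are affine on each of at most $m$ intervals.
The knots are free, and continuity is not required.
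Our measure of the complexity of $f$ is
\[
N_n(f)=\min_{m\ge1}\Big\{m+\frac{n}{\log n}E_m(f)^2\Big\}.
\]
For an interval $I$, we denote by $d_I(f)$ the $L^2(I)$-distance from $f$ to the affine functions.

\section{Mat\'ern fields and hypermodels}\label{sec:fields}

Let $\log\ell$ be bounded and measurable, and let $G$ be the Green's function of $\ell^{-2}-\partial^2$ on $\T$.
The solution of Equation \eqref{eq:spde} is the continuous Gaussian field
\[
v(x)=\sigma\int G(x,x')\,\ell(x')^{-3/2}\,w(dx').
\]
We denote its law by $\Pi^\ell$, and put $P^\ell=P_{\Pi^\ell}$.
Its Cameron--Martin space is $H^2(\T)$, with
\begin{equation}\label{eq:cm}
\|g\|_\ell^2=\frac1{\sigma^2}\int\ell^{-1}(g-\ell^2g'')^2\le\frac2{\sigma^2}\int\left(\ell^{-1}g^2+\ell^3(g'')^2\right).
\end{equation}
Since $\int G(x,\cdot)\ell^{-2}=1$ and $G(x,\cdot)$ is $1$-Lipschitz, we have
\begin{equation}\label{eq:globalvar}
\Var v(x)\le\sigma^2\Big(1+1\Big/\!\int\ell^{-2}\Big)^2\int\ell^{-3}.
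\end{equation}

\subsection{Hypermodels}

A hypermodel is any mixture of the laws $\Pi^\ell$.
For the layered priors, we fix $\ell_0>0$ and set
\[
u_0\equiv\log\ell_0,\qquad u_k\,|\,u_0,\dots,u_{k-1}\sim\Pi^{\exp(u_{k-1})}.
\]
Then $\Pi_L$ is the law of $u_L$.
Thus $\Pi_1$ is the periodic Mat\'ern prior of smoothness $3/2$, and $\Pi_2$ is the hypermodel of \cite[Section 4]{RGLM}.
Using a different $\sigma$ in each layer would change only constants.
We write $\Pi_{\mathrm C}$ for the hypermodel in which $\log\ell$ is a standard Cauchy walk on $[0,1)$ started from zero.

From now on, $c$ and $C$ denote positive constants depending only on $\sigma,\ell_0,L$ and $B$, unless we say otherwise.
We always assume that $n$ exceeds such a constant.

\subsection{Local decomposition}

Fix $\ell$ and an interval $I$ of length $|I|\le1$.
Let $H_I$ be the two-dimensional space of solutions of $h''=\ell^{-2}h$ on $I$, and $G_I$ the Dirichlet Green's function.
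On $I$ we have
\[
v=z_I+h_I,\qquad z_I(x)=\sigma\int_IG_I(x,x')\,\ell(x')^{-3/2}\,w(dx'),\qquad h_I\in H_I .
\]
We call $z_I$ the local part of $v$.
Local parts on non-overlapping intervals are independent.
A function $h\in H_I$ is strictly convex where it is positive, and strictly concave where it is negative.
Hence $|h|$ is largest at an endpoint, and
\begin{equation}\label{eq:nowell}
h(x_0)\ge\min\{0,h(x_-),h(x_+)\}\qquad\text{whenever }x_-<x_0<x_+ .
\end{equation}

We call $\psi$ a \emph{probe} on $I$ if it is supported in $I$, has $\|\psi\|=1$, and is orthogonal to $H_I$.
It is then also a probe on any larger interval.
For a probe, $\ip v\psi=\ip{z_I}\psi$ is centred Gaussian, and we denote its standard deviation by $\tau(\psi)$.
Finally, we put
\[
s_I^2=|I|^2\int_I\ell^{-3},\qquad\Lambda_I=\int_I\ell^{-1}.
\]

\begin{lemma}\label{lem:local}
The local part satisfies
\begin{gather}
\Var z_I(x)\le\sigma^2\min\Big\{s_I^2,\ \frac{\sup_I\ell}{\inf_I\ell}\Big\},\label{eq:localvar}\\
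\mathbb P(\|z_I\|_\infty\ge t)\le2\exp\left(-t^2/(8\sigma^2s_I^2)\right).\label{eq:localsup}
\end{gather}
If $\psi$ is a probe on $I$, then $\phi=G_I\psi$ and $\phi'$ vanish at both endpoints.
Moreover, for affine $a$,
\begin{equation}\label{eq:probe}
\tau(\psi)^2=\sigma^2\int_I\phi^2\ell^{-3},\qquad\ip a\psi=\int_Ia\,\phi\,\ell^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
By comparison with constant coefficients, $0\le G_I\le\min\{|I|,\sup_I\ell\}$.
The maximum principle gives $\int_IG_I(x,\cdot)\ell^{-2}\le1$.
These bounds imply \eqref{eq:localvar}.

Let $x_1$ be the left endpoint, $M(x)=\int_{x_1}^x\ell^{-3/2}\,dw$ and $\tilde z(x)=-\sigma\int_{x_1}^xM$.
Then $(\ell^{-2}-\partial^2)(z_I-\tilde z)=-\ell^{-2}\tilde z$, and the boundary values of $z_I-\tilde z$ are those of $-\tilde z$.
By the maximum principle, $\|z_I\|_\infty\le2\|\tilde z\|_\infty\le2\sigma|I|\,\|M\|_\infty$.
As $M$ is a time-changed Brownian motion, \eqref{eq:localsup} follows.

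For $h\in H_I$, Green's identity gives $0=\ip\psi h=-[\phi'h]_{\partial I}$.
The boundary values of $h$ are arbitrary, so $\phi'=0$ on $\partial I$.
Now \eqref{eq:probe} follows from the It\^o isometry and from $\psi=\ell^{-2}\phi-\phi''$.
\end{proof}

\section{A lower bound for all hyperpriors}\label{sec:lower}

For a probe $\psi$, we write
\[
\gamma(\psi)^2=\E\ip{v-f}\psi^2=\ip f\psi^2+\tau(\psi)^2,\qquad v\sim\Pi^\ell .
\]
If many probes have large $\gamma$, the data distinguish $P^\ell$ from $P_f$.
Let $J_1,\dots,J_k$ be non-overlapping intervals, and let $V_j\subset L^2(J_j)$ be subspaces of dimension at most $15$, with orthogonal projections $\pi_j$.
The event
\begin{equation}\label{eq:test}
\Ev=\Big\{n\sum_{j=1}^k\|\pi_j(y_n-f)\|^2\le300k\Big\}
\end{equation}
does not depend on $\ell$, and $P_f(\Ev)\ge0.95$ by Markov's inequality.

\begin{lemma}\label{lem:test}
There is an absolute constant $A_0$ with the following property.
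If at least $k/10$ of the spaces $V_j$ contain a probe on $J_j$ with $\gamma^2\ge A_0/n$, then $P^\ell(\Ev)\le e^{-k}$.
\end{lemma}

\begin{proof}
For $X\sim\mathcal N(\mu,s^2)$, we have
\begin{equation}\label{eq:laplace}
\E e^{-X^2}=(1+2s^2)^{-1/2}e^{-\mu^2/(1+2s^2)}\le(1+2\E X^2)^{-1/2}.
\end{equation}
For the given probes $\psi_j$, the variables $X_j=\sqrt n\ip{y_n-f}{\psi_j}$ are independent and Gaussian under $P^\ell$, with $\E X_j^2\ge A_0$.
On $\Ev$ we have $\sum X_j^2\le300k$.
Hence $P^\ell(\Ev)\le e^{300k}A_0^{-k/20}$.
\end{proof}

The next two lemmas supply probes when $\Lambda$ is small and when it is large.

\begin{lemma}\label{lem:affine}
If $d_I(f)>0$, then the span of $1,x,f$ on $I$ contains a probe $\psi$ with
\[
d_I(f)\le|\ip f\psi|+4B\sigma^{-1}\Lambda_I^{1/2}\,\tau(\psi).
\]
\end{lemma}

\begin{proof}
The span has dimension three, so it contains a probe.
Put $d=d_I(f)$, and write $f=a_f+d\,q$ and $\psi=a+\alpha q$ on $I$.
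Here $a_f$ and $a$ are affine, and $q$ is a unit vector orthogonal to the affine functions.
We may assume $\alpha\ge0$.
Then $1-\alpha\le1-\alpha^2=\ip a\psi$, so
\[
\ip f\psi=\ip{a_f}\psi+d\alpha\ge d+\ip{a_f-da}\psi .
\]
The affine function $a_f-da$ has $L^2(I)$-norm at most $2B|I|^{1/2}$, and hence is bounded by $4B$ on $I$.
By \eqref{eq:probe} and the Cauchy--Schwarz inequality, $|\ip{a_f-da}\psi|\le4B\sigma^{-1}\Lambda_I^{1/2}\tau(\psi)$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $J$ be the union of five consecutive intervals $I_1,\dots,I_5$ of length at least $1/n$.
Suppose that $\Lambda_{I_2},\Lambda_{I_4}\ge3\log n$ and $\|f1_{I_3}\|\ge4B/n$.
Then the span of $1_{I_1},f1_{I_3},1_{I_5}$ contains a probe on $J$ with $\ip f\psi\ge\|f1_{I_3}\|/4$.
\end{lemma}

\begin{proof}
We start with a decay estimate of Agmon type.
Let $h\in H_J$ vanish at the right end of $J$, with $\int_{I_1}h=1$.
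It is non-negative, decreasing and convex.
The function $p=-hh'$ satisfies
\[
p'=-(h')^2-\ell^{-2}h^2\le-2p/\ell .
\]
Write $I_2=[x_1,x_2]$.
By convexity, $1\ge|I_1|h(x_1)+|I_1|^2|h'(x_1)|/2$, so $p(x_1)\le2n^3$.
Convexity and $|J|\le1$ also give $|h'(x_2)|\ge h(x_2)$.
Therefore $h(x_2)^2\le p(x_2)\le2n^{-3}$, and $h\le1/n$ on $I_3\cup I_4\cup I_5$.
Symmetrically, there is $\tilde h\in H_J$ with $\int_{I_5}\tilde h=1$ and $0\le\tilde h\le1/n$ on $I_1\cup I_2\cup I_3$.
The two functions span $H_J$.

Let $\tilde\psi=f1_{I_3}/\|f1_{I_3}\|-c_11_{I_1}-c_51_{I_5}$.
Orthogonality to $h$ and $\tilde h$ is a linear system for $(c_1,c_5)$.
Its diagonal entries are one, and all other entries and the right-hand sides are at most $1/n$ in modulus.
So it has a solution with $|c_1|,|c_5|\le2/n$.
Then $\|\tilde\psi\|\le2$ and $\ip f{\tilde\psi}\ge\|f1_{I_3}\|-2B/n$, and we normalise $\tilde\psi$.
\end{proof}

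\begin{theorem}\label{th:lower}
For every hypermodel $\Pi$ and every $f$ with $|f|\le B$,
\[
\Rn(\Pi,f)\ge cN_n(f)-3 .
\]
\end{theorem}

\begin{proof}
Let $\eta^2=A\log n/n$, where $A\ge B^2$ is a constant.
Starting from $0$, cut off consecutive intervals with $d_I(f)=\eta$ for as long as possible.
Each has length at least $\eta^2/B^2\ge1/n$.
We obtain $m$ of them, and a remainder with $d_I(f)<\eta$.
Hence $N_n(f)\le(m+1)(1+A)$.

Group these intervals into $k=\lfloor m/5\rfloor$ blocks $J_j$ of five.
Let $V_j$ be spanned by the restrictions of $1,x,f$ to each of the five intervals.
Consider any $\ell$ and any block.
If the second or the fourth interval has $\Lambda_I\le3\log n$, we apply Lemma \ref{lem:affine} to it.
Otherwise we apply Lemma \ref{lem:barrier}, noting that $\|f1_{I_3}\|\ge\eta\ge4B/n$.
In both cases $V_j$ contains a probe with $\gamma^2\ge c\eta^2/\log n=cA/n$, where $c$ does not depend on $A$.

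We fix $A$ with $cA\ge A_0$.
Lemma \ref{lem:test} gives $P^\ell(\Ev)\le e^{-k}$ for all $\ell$, and so $P_\Pi(\Ev)\le e^{-k}$.
By Lemma \ref{lem:info}, $\Rn\ge k-2\ge(m+1)/5-3$.
\end{proof}

\section{Four layers are sufficient}\label{sec:upper}

We now bound the prior mass near $f$ by steering one layer at a time towards a target function.
As in the theory of Gaussian priors \cite{vdVvZ}, each step costs a Cameron--Martin norm and a centred small ball probability.

Given a list of at most three sets $D\subset\T$ of positive length, one of which is $\T$, we write $u\approx g$ if
\[
\int_De^{3|u-g|}\le C|D|\qquad\text{for each $D$ in the list}.
\]

\begin{lemma}\label{lem:steer}
Let $\int(\ell^3+\ell^{-3})\le n^4$ and $g\in H^2(\T)$, and let $\T$ be partitioned into $k$ intervals $I$.
Each of the following events has $\Pi^\ell$-probability at least $\exp(-\|g\|_\ell^2-Ck\log n)$:
\begin{enumerate}
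\item[(i)] $\|v-g\|^2\le C\left(n^{-2}+\sum_I|I|s_I^2\right)$;
\item[(ii)] $v\approx g$, provided that each $I$ has $s_I\le C_0$ or $\sup_I\ell\le C_0\inf_I\ell$;
\item[(iii)] $\|v-g\|_\infty\le C$, provided that $k=1$ and $\ell\ge1/C_0$.
\end{enumerate}
The constants in (ii) and (iii) also depend on $C_0$.
\end{lemma}

\begin{proof}
For a symmetric Borel set $F$, the Cameron--Martin formula gives $\Pi^\ell(g+F)\ge e^{-\|g\|_\ell^2/2}\Pi^\ell(F)$ \cite{KLL}.
So we may assume $g=0$.
Let $z$ equal $z_I$ on each $I$.
In the three cases, we consider the events
\[
\|z\|^2\le2\sigma^2\sum_I|I|s_I^2,\qquad\sum_D|D|^{-1}\int_De^{3|z|}\le C,\qquad\|z\|_\infty\le C .
\]
By Lemma \ref{lem:local} and Markov's inequality, each has probability at least $1/2$.
By \eqref{eq:globalvar}, $\Var v(x)\le Cn^{10}$, so $\mathbb P(|v(x)|\le1/n)\ge cn^{-6}$ at each of the $k$ nodes.

All these events are symmetric and convex in $w$.
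Under a centred Gaussian measure, the probability of an intersection of such events is at least the product of their probabilities \cite{Royen}.
On the intersection, $\|v-z\|_\infty\le1/n$, because each $|h_I|$ is largest at a node.
\end{proof}

We use the following partitions.
Let $D$ be a union of $q$ intervals, and let $r,\lambda>0$.
We can cut $D$ into at most
\[
q+r^{-1}\int_D\left(1+\lambda^3\ell^{-3}\right)
\]
intervals, on each of which $\int_I(1+\lambda^3\ell^{-3})\le r$.
They satisfy $s_I^2\le(r/\lambda)^3$.
We call this an $(r,\lambda)$-partition.

Let $g_0$ be piecewise affine with $m$ pieces and $|g_0|\le2B$.
We count $0$ among its knots, and let $S(r)$ be the set of points within distance $r$ of a knot.
Choose smooth cut-offs with $1_{S(r)}\le\chi_r\le1_{S(2r)}$ and $|\chi_r^{(j)}|\le Cr^{-j}$ for $j=1,2$.
Convolving $g_0$ with an even mollifier supported in $[-\delta,\delta]$ gives a function $g$ with
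\begin{equation}\label{eq:mollify}
|g|\le2B,\qquad|g''|\le C\delta^{-2}1_{S(\delta)},\qquad\|g-g_0\|^2\le Cm\delta .
\end{equation}
We put $T=\log n$.
The \emph{cost} of an event for a layer is minus the logarithm of its probability, given the previous layers.

\begin{lemma}\label{lem:mass}
Let $m\le n$, and let $\Pi=\Pi_L$ with $L\ge4$, or $\Pi=\Pi_{\mathrm C}$. Then
\[
\Pi\left(\|v-g_0\|^2\le Cm/n\right)\ge\exp(-CmT^2).
\]
For $\Pi=\Pi_3$, this holds with $m$ replaced by $m+n^{1/4}$.
\end{lemma}

\begin{proof}
Take $\delta=1/n$ and $S=S(4\delta)$, and define $\approx$ with the list $\T,S$.
For $L=4$, the targets are
\[
g_1=-T,\qquad g_2=-T\chi_{2\delta},\qquad g_3=T-2T\chi_\delta,\qquad g_4=g .
\]
The first three are bounded by $T$, so the integral condition of Lemma \ref{lem:steer} holds at each step.
We estimate norms by \eqref{eq:cm}.

\emph{First layer.}
By Lemma \ref{lem:steer}(iii), the event $\|u_1-g_1\|_\infty\le C$ costs at most $CT^2$.

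\emph{Second layer.}
Now $\ell=e^{u_1}$ lies between $c\delta$ and $C\delta$, so $\|g_2\|_\ell^2\le CT^2|S|/\delta\le CmT^2$.
By (ii) with $k=1$, the event $u_2\approx g_2$ costs at most $CmT^2$.

\emph{Third layer.}
Now $\ell=e^{u_2}$ satisfies, for $j=1,3$,
\begin{equation}\label{eq:moments}
\int_S\ell^{-j}\le Cm\delta^{1-j},\qquad\int_{\T\setminus S}\ell^{-j}\le C,\qquad\int_{S(2\delta)}\ell^3\le Cm\delta^4 .
\end{equation}
Since $|g_3''|\le CT\delta^{-2}1_{S(2\delta)}$, we get $\|g_3\|_\ell^2\le CmT^2$.
Take a $(\delta,\delta)$-partition of $S$, together with the components of $\T\setminus S$.
These are at most $Cm$ intervals, all with $s_I\le C$.
By (ii), the event $u_3\approx g_3$ costs at most $CmT^2$.

\emph{Fourth layer.}
Now $\ell=e^{u_3}$ satisfies \eqref{eq:moments}, with $C\delta^j$ in the second bound and $S(\delta)$ in the third.
By \eqref{eq:mollify}, $\|g\|_\ell^2\le Cm$.
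A partition of the same kind has $\sum|I|s_I^2\le|S|+C\delta^3\le Cm/n$.
By (i), the event $\|u_4-g\|^2\le Cm/n$ costs at most $CmT$.
Adding the four costs proves the claim for $L=4$.

For $L>4$, we first use (iii) to keep $u_1,\dots,u_{L-4}$ bounded by a constant, at a cost $CT$, and then continue as above.

For $L=3$, we use the target $g$ in the third layer.
By \eqref{eq:moments}, $\|g\|_\ell^2\le Cm$.
We take a $(\delta,\delta)$-partition of $S$ and an $(n^{-1/4},1)$-partition of $\T\setminus S$.
This gives at most $C(m+n^{1/4})$ intervals with $\sum|I|s_I^2\le Cm/n+n^{-3/4}$, and we apply (i).

For $\Pi_{\mathrm C}$, note that the step for the fourth layer works equally well with $\tilde g_3=T-2T1_{S(\delta)}$ in place of $g_3$.
This function has $k\le2m+1$ jumps on $[0,1)$, including an initial one from $0$ to $-T$.
The jumps of the Cauchy walk $u$ of modulus larger than one form a Poisson process with intensity $dx\,ds/(\pi s^2)$.
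The rest of $u$ is an independent square-integrable martingale, which is bounded by $C$ with probability at least $1/2$.
We ask for exactly $k$ large jumps, each at most $n^{-8}$ later than the corresponding jump of $\tilde g_3$, and within $1/k$ of its size.
These are $k$ disjoint boxes in the $(x,s)$-plane, so the cost is at most $CkT$.
Then $|u-\tilde g_3|\le C$ outside a set of length $kn^{-8}$, and $|u-\tilde g_3|\le2T+C$ on that set.
Since $|S|\ge1/n$, we get $u\approx\tilde g_3$.
\end{proof}

\begin{theorem}\label{th:four}
Let $\Pi^*=\Pi_L$ with $L\ge4$, or $\Pi^*=\Pi_{\mathrm C}$.
For every $f$ with $|f|\le B$,
\[
cN_n(f)-3\le\inf_\Pi\Rn(\Pi,f)\le\Rn(\Pi^*,f)\le2\Phi_n(\Pi^*,f)\le CN_n(f)\log^2n,
\]
where the infimum is over all hypermodels.
In particular, \eqref{eq:oracle} holds.
For three layers,
\[
\Rn(\Pi_3,f)\le2\Phi_n(\Pi_3,f)\le C\left(N_n(f)+n^{1/4}\right)\log^2n .
\]
\end{theorem}

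\begin{proof}
The first inequality is Theorem \ref{th:lower}.
Let $m$ attain the minimum in $N_n(f)$.
Then $m\le1+B^2n/\log n\le n$.
Choose $m$ intervals such that the piecewise affine projection $g_0$ of $f$ has $\|f-g_0\|^2\le E_m(f)^2+1/n$.
This projection is bounded by $2B$.
Lemma \ref{lem:mass} gives $\Phi_n(\Pi^*,f)\le C(nE_m(f)^2+m\log^2n)$, and similarly for $\Pi_3$.
We conclude by Lemma \ref{lem:info}.
\end{proof}

\begin{remark}\label{rem:besov}
We have $E_m(f)=O(m^{-s})$ uniformly on balls of the Besov space $B^s_{p,q}(0,1)$ if $0<s<2$ and $1/p<s+1/2$.
The same holds with $s=1$ for bounded variation \cite{DeVore}.
For the functions in such a ball with $|f|\le B$, we get $\Rn(\Pi_4,f)/n=O(n^{-2s/(2s+1)}\log^2n)$.
This is the minimax rate \cite{DJ98} up to the logarithm, and it is obtained without knowing $s$ or $p$.
For $s\le3/2$, three layers give the same bound.
\end{remark}

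\begin{remark}
Lemma \ref{lem:mass} concerns only the prior, so it also applies to indirect data $\mathcal Af+n^{-1/2}\xi$ with $\mathcal A$ bounded and linear on $L^2$.
Apply Lemma \ref{lem:info} to the law of $\mathcal Av$.
The integrated squared error for $\mathcal Af$ is then at most a constant times $m\log^2n+n\|\mathcal A(f-g_0)\|^2$, for every $g_0$ as in Lemma \ref{lem:mass}.
\end{remark}

\section{Edges and shallow hypermodels}\label{sec:edges}

We say that $f$ has an \emph{edge} at a point if it equals two different non-zero constants on intervals to the left and to the right of that point.
In this section, constants may depend on $f$.

We first show that the length-scaling must be long where $f$ is flat.
Let $3I$ be the interval with the same centre as $I$ and three times its length.

\begin{lemma}\label{lem:flat}
Let $b>0$ and $|I|\le1/3$.
There is a probe $\psi$ on $3I$ which is a polynomial of degree at most two there, and which satisfies
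\[
\ip a\psi^2+\tau(\psi)^2\ge c\,|I|\min\{1,s_I^2\}
\]
for every affine $a$ with $|a|\ge b$ on $3I$.
Here $c$ depends only on $b$ and $\sigma$.
\end{lemma}

\begin{proof}
Such a polynomial probe exists by counting dimensions.
Dilating $x$ and $\ell$ by a common factor multiplies both sides by that factor, so we may assume $3I=[-1,1]$.
Let $\phi$ be as in Lemma \ref{lem:local}, so that $\phi''=\ell^{-2}\phi-\psi$.

We claim that $\phi$ does not change sign.
Otherwise it has a positive maximum and a negative minimum, say in this order.
Near them there are points $x_1<x_2$ such that $\phi$ and $\psi$ are both positive at $x_1$, and both negative at $x_2$.
If $\psi\ge0$ on $[-1,x_1]$, then the differential equation and $\phi(-1)=\phi'(-1)=0$ give $\phi(x_1)\le0$.
So $\psi$ is negative somewhere to the left of $x_1$.
Similarly, it is positive somewhere to the right of $x_2$.
This makes three sign changes, which is impossible for a quadratic.

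Thus we may assume $\phi\ge0$.
Put $\theta=\int\phi\,\ell^{-2}$.
By \eqref{eq:probe}, $|\ip a\psi|\ge b\theta$, which suffices if $\theta$ exceeds a small absolute constant $\theta_0$.
Also by \eqref{eq:probe}, $|\ip1\psi|$ and $|\ip x\psi|$ are at most $\theta$.
So $\psi$ is within $O(\theta)$ of a unit multiple of $1-3x^2$.
Integrating the differential equation twice from $-1$ gives $\phi=\pm c_*(1-x^2)^2+O(\theta)$ uniformly, with an absolute $c_*>0$.
If $\theta\le\theta_0$, it follows that $\phi\ge c_*/2$ on $I$, and $\tau(\psi)^2\ge cs_I^2$.
\end{proof}

Place the edge at $0$.
For a large integer $K$ and for $r>0$, divide each of the two windows $\pm[3Kr,6Kr]$ into $K$ intervals of length $3r$.
We call their middle thirds the \emph{$r$-cells}.
With a constant $R$, we put
\[
\delta=K/n,\qquad\lambda=K^{4/3}/n,\qquad r_1=RK/n,\qquad r_2=Rn^{-1/4}.
\]
We consider three properties of $u=\log\ell$:
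\begin{enumerate}
\item[(P0)] $u<\log\lambda$ somewhere in $[-\delta,\delta]$;
\item[(P1)] in each window, $u$ has mean at least $\log\lambda+2$ on at least $9K/10$ of the $r_1$-cells;
\item[(P2)] in each window, $u$ has mean at least $2$ on at least $9K/10$ of the $r_2$-cells.
\end{enumerate}

\begin{lemma}\label{lem:shape}
There is a choice of $R$ such that the following holds for $K\ge C$.
Consider one of the three properties, and suppose that its interval or windows lie where $f$ takes the two constant values.
Then there is an event $\Ev$ with $P_f(\Ev)\ge0.95$, and with $P^\ell(\Ev)\le e^{-cK}$ for every $\ell$ which lacks this property.
\end{lemma}

\begin{proof}
For (P0), we use \eqref{eq:test} with $k=1$ and the span of $1,x,f$ on $I=[-\delta,\delta]$.
Here $d_I(f)=c\sqrt\delta$.
If $\ell\ge\lambda$ on $I$, then $\Lambda_I\le2$, and every probe has $\tau^2\le\sigma^2|I|s_I^2\le C/n$.
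The probe of Lemma \ref{lem:affine} therefore has $|\ip f\psi|\ge c\sqrt{K/n}$.
Under $P^\ell$, the Gaussian variable $\sqrt n\ip{y_n-f}\psi$ has variance at most $C$, and mean at least $c\sqrt K$ in modulus.
Its square is at most $300$ on $\Ev$, which proves the claim.

For (P1) and (P2), we use \eqref{eq:test} with $k=2K$ and the quadratics on $3I$, for all $r$-cells $I$.
We enlarge $A_0$ so that Lemma \ref{lem:test} holds with $k/20$ in place of $k/10$.
Since $nr$ is large, Lemmas \ref{lem:test} and \ref{lem:flat} give a constant $A_1$, independent of $R$, such that $P^\ell(\Ev)\le e^{-K}$ unless at least $9K/10$ cells in each window have $rs_I^2\le A_1/n$.
On such a cell, the mean of $e^{-3u}$ is at most $A_1/(nr^4)$.
By Jensen's inequality, the mean of $u$ is at least $\frac13\log(nr^4/A_1)$.
We take $R^4=e^6A_1$.
\end{proof}

\begin{theorem}\label{th:edge}
Let $\kappa_1=3/4$, $\kappa_2=3/7$ and $\kappa_3=3/16$, and let $L\in\{1,2,3\}$.
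If a bounded function $f$ has an edge, then
\[
\Rn(\Pi_L,f)\ge c\,n^{\kappa_L}.
\]
If $f$ is a step function, then
\[
\Rn(\Pi_L,f)\le2\Phi_n(\Pi_L,f)\le Cn^{\kappa_L}\log^2n .
\]
\end{theorem}

\begin{proof}
We start with the lower bounds.
At depth $L$ we use the first $L$ of the three properties, with $K$ of order $n^{\kappa_L}$.
The intervals and windows involved then shrink to the edge as $n\to\infty$.
Intersect the corresponding events of Lemma \ref{lem:shape}.
By Lemma \ref{lem:info}, it suffices to show that $u_{L-1}$ has all these properties with probability at most $Ce^{-cK}$.

\emph{One layer.}
Take $K=\lfloor c_0n^{3/4}\rfloor$, with $c_0$ so small that $\lambda\le\ell_0$.
Then (P0) is impossible.

\emph{Two layers.}
Let $W=[-6Kr_1,6Kr_1]$, and suppose $\log\lambda<-1$.
Properties (P0) and (P1) give points $x_-<x_0<x_+$ in $W$ with $u(x_0)<\log\lambda$ and $u(x_\pm)\ge\log\lambda+2$.
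Decompose the layer $u$ on $W$, with respect to its own length-scaling.
By \eqref{eq:nowell},
\begin{equation}\label{eq:well}
\text{(P0) and (P1) imply }\|z_W\|_\infty\ge1 .
\end{equation}
Take $K=\lfloor n^{3/7}\rfloor$.
For $u_1$ we have $s_W^2\le C(K^2/n)^3\le C/K$, and \eqref{eq:localsup} gives the required bound.

\emph{Three layers.}
Take $K=\lfloor n^{3/16}\rfloor$ and $W'=[-6Kr_2,6Kr_2]$.
The lengths of $W$ and $W'$ are of order $n^{-5/8}$ and $n^{-1/16}$.
Outside an event of probability $Ce^{-cK}$, the local part of $u_1$ on $W'$ is bounded by $1$, and $\|u_1\|_\infty\le\sqrt K$.
This follows from \eqref{eq:localsup} and Fernique's theorem.
We condition on such a $u_1$, so that $u_2$ has length-scaling $\ell_1=e^{u_1}$.

Suppose first that $\ell_1\ge n^{-1/2}$ on $W$.
Then $s_W^2\le Cn^{-3/8}$ for $u_2$.
By \eqref{eq:well} and \eqref{eq:localsup}, (P0) and (P1) hold together with probability at most $2e^{-cK}$.

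Otherwise $u_1(x_0)<-T/2$ for some $x_0\in W$.
Apply \eqref{eq:nowell} to the homogeneous part of $u_1$ on $W'$.
It shows that $u_1\le-T/2+2$ on the whole of $W'$ to one side of $x_0$.
Thus $\ell_1\le\lambda_1:=e^2n^{-1/2}$ on one of the two $r_2$-windows.
For each cell $I$ of this window, we write $u_2=z_{3I}+h_{3I}$ on $3I=[x_1,x_2]$.
By \eqref{eq:globalvar}, $\Var u_2(x)\le Ce^{7\sqrt K}$.
So, outside an event of probability $e^{-K}$, we have $|u_2|\le e^{5\sqrt K}$ at all the endpoints $x_1,x_2$.
Since $e^{-(x-x_1)/\lambda_1}+e^{-(x_2-x)/\lambda_1}$ is a supersolution, we then have
\[
|h_{3I}|\le2\exp\left(5\sqrt K-r_2/\lambda_1\right)\le2\exp\left(5n^{3/32}-cn^{1/4}\right)\le1\quad\text{on }I .
\]
Hence (P2) forces at least $9K/10$ of the $K$ independent centred Gaussian variables $\int_Iz_{3I}$ to be positive.
This has probability at most $e^{-cK}$, and the lower bounds are proved.

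For the upper bounds, we take $g_0=f$ in Section \ref{sec:upper}, and choose $\delta$ and $\lambda$ anew in each case.
The number $m$ is now a constant, and $n\|g-f\|^2\le Cn\delta$.

\emph{One layer.}
Take $\delta=n^{-1/4}$, so that $\|g\|_\ell^2\le Cn^{3/4}$.
Apply Lemma \ref{lem:steer}(i) with an $(n^{-1/4},1)$-partition of $\T$.

\emph{Two layers.}
Take $\rho=n^{-1/7}$, $\lambda=n^{-3/7}$, $\delta=n^{-4/7}$ and $g_1=\chi_\rho\log\lambda$.
By (iii), the event $\|u_1-g_1\|_\infty\le C$ costs at most $CT^2\rho^{-3}=CT^2n^{3/7}$.
For $\ell=e^{u_1}$, we have
\[
\|g\|_\ell^2\le C\left(1+\rho/\lambda+\lambda^3/\delta^3\right)\le Cn^{3/7}.
\]
Take a $(\delta,\lambda)$-partition of $S(2\rho)$ and an $(n^{-1/4},1)$-partition of the rest.
There are at most $Cn^{3/7}$ intervals, and $\sum|I|s_I^2\le C\rho(\delta/\lambda)^3+n^{-3/4}\le Cn^{-4/7}$.
Now apply (i).

\emph{Three layers.}
Take $\rho=n^{-1/16}$ and $\delta=1/n$, the list $\T,S(4\rho),S(2\delta)$, and the targets
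\[
g_1=\log\rho+\chi_\rho\log(\delta/\rho),\qquad g_2=T(1-\chi_{2\rho})-T\chi_\delta .
\]
The event $\|u_1-g_1\|_\infty\le C$ costs at most $CT^2\rho^{-3}=CT^2n^{3/16}$.
Then $\ell=e^{u_1}$ is of order $\rho$ on the support of the first term of $g_2$, and of order $\delta$ on the support of the second.
Hence $\|g_2\|_\ell^2\le CT^2/\rho$.
The total variation of $g_1$ is at most $CT$, so $\T$ splits into at most $CT$ intervals with $\sup_I\ell\le C\inf_I\ell$.
By (ii), the event $u_2\approx g_2$ costs at most $CT^2/\rho$.

For $\ell=e^{u_2}$, we have $\|g\|_\ell^2\le C$.
Take a $(\delta,\delta)$-partition of $S(2\delta)$, an $(n^{-1/4},1)$-partition of $S(4\rho)\setminus S(2\delta)$, and the components of the rest, on which $s_I^2\le Cn^{-3}$.
There are at most $C\rho n^{1/4}=Cn^{3/16}$ intervals, and $\sum|I|s_I^2\le C\rho n^{-3/4}=Cn^{-13/16}$.
Applying (i) completes the proof.
\end{proof}

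\begin{remark}
Since $3/7>1/3$, two layers miss the minimax rate for bounded variation by a power of $n$, while three attain it up to logarithms by Remark \ref{rem:besov}.
The test function of \cite[Section 7.1]{RGLM} consists of a smooth bump and two adjacent boxcars.
It has an edge, and $E_m(f)=O(m^{-2})$.
Its average squared error is therefore at least $cn^{-4/7}$ under $\Pi_2$, and at most $Cn^{-4/5}\log^2n$ under $\Pi_4$.
\end{remark}

\begin{remark}
The proof of the bound $cn^{3/4}$ applies to every hypermodel in which $\ell$ is bounded below by a fixed positive constant.
This includes the Cauchy hypermodel with the bounded transformation of \cite[Section 5]{RGLM}.
With the exponential transformation, the same walk is optimal by Theorem \ref{th:four}.
\end{remark}

\section{Contraction of the posterior distribution}\label{sec:posterior}

We now consider the whole posterior at a single noise level.
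The usual method \cite{GGV} needs a set of small entropy which carries almost all prior mass.
For $\Pi_L$, a length-scaling of order $1/n$ on the whole circle costs only $O(\log^2n)$, so we use probes in place of such a set.

\begin{theorem}\label{th:posterior}
Let $0<b\le|f|\le B$, let $\Pi$ be any hypermodel, and let $K\ge\Phi_n(\Pi,f)+\log n$.
Then, with $C$ depending also on $b$,
\[
\E_f\,\Pi\Big(\int\min\{1,(v-f)^2\}>\frac{CK\log^2n}{n}\ \Big|\ y_n\Big)\le\frac Cn .
\]
For $\Pi_L$ with $L\ge4$ and for $\Pi_{\mathrm C}$, the threshold can be taken to be $CN_n(f)\log^4n/n$.
\end{theorem}

\begin{proof}
By \eqref{eq:jensen}, $P_f(Z_n<e^{-3K})\le e^{-2K}$.
Hence, for any set $F$ of functions and any event $\Ev$,
\begin{equation}\label{eq:bayes}
\E_f\Pi(F|y_n)\le P_f(\Ev^c)+e^{-2K}+e^{3K}\,\mathbb P(v\in F,\ y\in\Ev),
\end{equation}
where $v\sim\Pi$ and $y=v+n^{-1/2}\xi$ under $\mathbb P$.
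Let $F$ be the set in the statement.
We will bound the last probability by $e^{-4K}$, conditionally on any $\ell$.

Put $\eta^2=\log n/n$, and let $A$ be a large constant.
We consider the dyadic intervals $I$ with $r_*\le|I|\le1/4$, where $r_*\in[A^2\eta^2,2A^2\eta^2]$ is a power of two.
Let $\pi_I$ project onto the affine functions on $I$, and $\pi'_I$ onto the quadratics on $3I$.
Let $\Ev$ be the event that $\|\pi_I(y-f)\|^2$ and $\|\pi'_I(y-f)\|^2$ are at most $8\eta^2$ for all these $I$.
A union bound gives $P_f(\Ev^c)\le C/n$.

We call $I$ regular if $d_{3I}(f)\le\eta$ and $|I|s_I^2\le A\eta^2$.
On each dyadic level, the first condition fails for at most $3N_n(f)$ intervals.
Moreover, $N_n(f)\le CK$ by Theorem \ref{th:lower} and Lemma \ref{lem:info}.

Suppose that only the second condition fails.
Let $a$ be the affine projection of $f$ on $3I$, so that $|a|\le2B$.
If $|a|<b/2$ at some point, then $|f-a|\ge b/4$ on an interval of length $c|I|\ge cA^2\eta^2$.
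For large $A$ this contradicts the first condition.
So Lemma \ref{lem:flat} applies, and gives a quadratic probe with $\gamma(\psi)\ge(c\sqrt A-1)\eta$.
By \eqref{eq:laplace}, the event $\ip{y-f}\psi^2\le8\eta^2$ has probability at most $1/e$ if $A$ is large.
If some level has more than $16K$ such intervals, then at least $4K$ of them have non-overlapping triples.
In that case $\mathbb P(y\in\Ev\,|\,\ell)\le e^{-4K}$.

Otherwise each level has at most $CK$ irregular intervals.
Start from the four quarters, and halve the irregular intervals until the length $r_*$ is reached.
This divides $\T$ into at most $CK\log n$ regular intervals and a set of length at most $CKr_*$.
The latter contributes at most $CK\eta^2$ to the truncated loss.

On a regular interval, $s_I^2\le1/A$.
By H\"older's inequality, $|I|\int_I\ell^{-2}\le s_I^{4/3}\le s_I$.
So $h_I$ differs from its affine interpolant by at most $s_I\|h_I\|_\infty$.
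For large $A$, it follows that $d_I(h_I)\le C_1s_I\|h_I\|_I$, where $\|\cdot\|_I$ is the $L^2(I)$-norm and $C_1$ is absolute.
Therefore
\[
\|v-f\|_I\le\|\pi_I(v-f)\|+\eta+\|z_I\|_I+C_1s_I\left(\|v-f\|_I+\|z_I\|_I+B|I|^{1/2}\right).
\]
We now fix $A$ so large that also $C_1s_I\le1/2$.
On $\Ev$ we obtain
\[
\|v-f\|_I^2\le C\eta^2(1+U_I),\qquad U_I=\eta^{-2}\left(\|z_I\|_I^2+n^{-1}\|\pi_I\xi\|^2\right).
\]
Given $\ell$, the $U_I$ are independent, and $\E e^{cU_I}\le2$ by \eqref{eq:localsup}.
Hence $\sum U_I\le CK\log n$ outside an event of probability $e^{-4K}$.
Summing over $I$ completes the proof.
\end{proof}

\begin{remark}
The lower bounds also hold for the posterior at each noise level, in the $L^2$-norm, by the argument of Castillo \cite{Castillo}.
Let $f$ be a step function with an edge, $L\le3$ and $\kappa=\kappa_L$.
Since $\Phi_t\ge ct^\kappa$ for all large $t$, we have $\Pi_L(\|v-f\|\le\varepsilon)\le\exp(-c\varepsilon^{-2\kappa/(1-\kappa)})$ for small $\varepsilon$.
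Use \eqref{eq:bayes} with $K=Cn^\kappa\log^2n$, and with the whole sample space as $\Ev$.
It shows that the expected posterior mass of $\{\|v-f\|^2\le n^{\kappa-1}\log^{-9}n\}$ tends to zero.
\end{remark}

\section{Conclusion and discussion}

We have determined what depth contributes to the one-dimensional Mat\'ern hypermodel.
The second, third and fourth layers each improve the recovery of a step function by a power of $n$.
After that, no change of the hyperprior improves the integrated error by more than a logarithmic factor, for any bounded unknown.
Thus the length-scaling mechanism is as powerful as ideal free-knot linear splines, and no more.

Some questions remain.
Our upper and lower bounds differ by a factor $\log^2n$.
The contraction result at a single noise level uses a truncated loss, and an unknown bounded away from zero.
The constructions use length-scalings of order $1/n$, and we have not studied how quickly a sampler finds them.
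Finally, the lower bounds rely on $H_I$ being finite-dimensional.
This fails in the plane, and we do not know whether some fixed depth is as good as all larger depths there.

\end{document}
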